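\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\MAX}{\mathcal{M}}
\newcommand{\net}[1]{\mathcal{N}_n(#1)}
\newcommand{\dvec}{\boldsymbol{d}}
\newcommand{\rvec}{\boldsymbol{r}}
\newcommand{\two}{\mathbf{2}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\Large On sparse maxout networks and finite differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Grillo and Hofmann showed that, in a maxout network of fixed depth, no amount of width makes up for a bound on the indegree. We prove this theorem, with the same threshold on the input dimension, in about one page of elementary linear algebra. Each neuron of a sparse network has a constant finite difference in some direction, so iterated differences turn the output of the network into a constant. This never happens to a nonzero function supported in an orthant, and a fully connected network with two hidden layers computes such a function. We also obtain their characterization of the networks of indegree and rank two.
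\end{abstract}

\section{Introduction}\label{sec:intro}

In convolutional and graph neural networks, a neuron typically reads only a few values from the layer below. It is natural to ask whether this restricts the functions that can be represented exactly, or whether it only forces the network to be wider.

\citet{GH} answered this question for maxout networks. Fix the depth, the indegrees, and the ranks, that is, the numbers of arguments of the maxima. Once the input dimension $n$ exceeds an explicit number $m_\ell$, some function computed by a fully connected network with two hidden layers and width $O(n)$ is out of reach of the sparse architecture, whatever its width.

Their proof has four steps. It translates neurons into virtual polytopes, bounds the dimension of these, and decomposes them into simplices by a lemma of \citet{BBHSY}. It then determines the polyhedral complex of a particular function in order to apply a nonrepresentability criterion of \citet{HBDS}. This article gives a direct argument that needs no polyhedral geometry.

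\paragraph{Our Contributions.}
We use two short lemmas. Lemma~\ref{lem:orthant} says that a nonzero function supported in an orthant is not a linear combination of functions that are each linear along some direction. Lemma~\ref{lem:neurons} says that every sparse neuron has such a direction if $n>m_\ell$. From them we derive both main results of \citet{GH}.
\begin{itemize}
\item Width cannot compensate for sparsity (Theorem~\ref{thm:main}, their Theorem~18). The proof consists of the two lemmas and an explicit function with $n+1$ neurons, and it invokes no outside result. Both the decomposition into simplices and the nonrepresentability criterion become unnecessary.
\item With indegree and rank two, $\ell$ hidden layers compute exactly the linear combinations of maxima of $2^\ell$ linear forms, and the resulting depth hierarchy is strict (Theorem~\ref{thm:char} and Corollary~\ref{cor:hierarchy}, their Theorems~16 and~19 and Corollary~20). This needs one more lemma, which is known and whose proof we include.
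\end{itemize}

\paragraph{Further Related Work.}
The first result contains the fact, conjectured by \citet{WS}, that maxima of $n$ terms do not span the continuous piecewise linear functions on $\R^n$. \citet{HBDS} proved this by studying piecewise constant functions on polyhedral complexes, and \citet{KMPS} by an induction over faces of Minkowski sums. \citet{KPS} found the exact number of terms that a given function needs, using jumps of its gradient along flags of hyperplanes. Lemma~\ref{lem:orthant} takes the place of these arguments.

The closest predecessor of that lemma is due to \citet{Lu}. With a differencing argument credited to Fedor Petrov, Lu shows that a finite sum of periodic functions is zero or not integrable, and concludes that maxima of $n-1$ terms do not suffice. Removing summands by differences is also a standard device for ridge functions, see \citet{Pinkus}. We make two changes. We allow the differences to be constant instead of zero, which gains the missing term. We also replace integrability, which fails for every nonzero positively homogeneous continuous function, by support in an orthant.

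Lemma~\ref{lem:neurons} is the dimension bound of \citet[Theorem~11]{GH}, stated for functions, and the recursion in it is theirs. They suggest tracking the translations that leave a neuron invariant, but expect this to be more involved than the dual approach. It becomes short when translations may change the neuron by a constant. For piecewise linear functions, this amounts to the invariance of the gradient considered by \citet[Lemmas~III.2 and~III.3]{KPS}.

Recently, \citet{BHRSY} and \citet{Zimmermann} showed that two fully connected hidden layers represent every continuous piecewise linear function. We do not use this much harder result, which does not provide linear width.

\section{Sparse networks and combinations of maxima}\label{sec:networks}

We use the model and notation of \citet{GH}, with $\N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. Fix an input dimension $n\in\N$, a depth $\ell\geq0$, indegrees $\dvec\in\N^\ell$ with $d_1=n$, and ranks $\rvec\in\N^\ell$. We identify a neuron with the function $\R^n\to\R$ that it computes. The neurons of layer $0$ are the coordinates $x_1,\ldots,x_n$. For $k\in[\ell]$, a \emph{neuron of layer $k$} is a function
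\begin{equation}\label{eq:neuron}
g=\max\{p_1,\ldots,p_{r_k}\},
\end{equation}
where the $p_i$ are linear combinations of a common set of at most $d_k$ neurons of layer $k-1$. Since width and output layer are unrestricted, the class $\net{\ell,\dvec,\rvec}$ of representable functions is the linear span of the neurons of layer $\ell$. Dropping the indegree bounds gives the fully connected class $\net{\ell,\rvec}$. We write $\two$ for a vector of twos, always keeping $d_1=n$. By repeating arguments, a neuron can take a maximum of fewer than $r_k$ terms. In particular, it can copy a neuron of the previous layer.

Let $\MAX_n(s)$ be the span of all maxima of at most $s$ linear forms on $\R^n$. This is the class computed by a single hidden layer of rank $s$. Finally, put
\begin{equation*}
m_0\coloneqq0,\qquad m_k\coloneqq d_km_{k-1}+r_k-1,\qquad\text{so that}\qquad m_\ell=\sum_{k=1}^{\ell}(r_k-1)\prod_{i=k+1}^{\ell}d_i.
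\end{equation*}
These numbers do not depend on $d_1=n$.

\section{Finite differences and functions supported in an orthant}\label{sec:differences}

The following property is all that we need to know about a sparse neuron.

\begin{definition}\label{def:along}
A function $g\colon\R^n\to\R$ is \emph{linear along} a subspace $V\subseteq\R^n$ if there is a linear map $\lambda\colon V\to\R$ such that
\begin{equation*}
g(x+v)=g(x)+\lambda(v)\qquad\text{for all }x\in\R^n,\ v\in V.
\end{equation*}
\end{definition}

For $v\in\R^n$, let $(\Delta_vg)(x)\coloneqq g(x+v)-g(x)$. The operators $\Delta_v$ are linear and commute with each other. If $g$ is linear along $V$ and $v\in V$, then $\Delta_vg$ is constant.

\begin{lemma}\label{lem:orthant}
Let $f\colon\R^n\to\R$ vanish outside $[0,\infty)^n$, but not everywhere. Then $f$ is not a linear combination of functions that are each linear along some nonzero subspace.
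\end{lemma}
\begin{proof}
Call a function $h$ \emph{one-sided} if $h\not\equiv0$ and there is a $c\in\R$ such that $h(x)=0$ whenever $\min_ix_i<c$. The function $f$ is one-sided, and no constant function is.

If $h$ is one-sided and $v\neq0$, then $\Delta_vh$ is one-sided. Indeed, it vanishes whenever $\min_ix_i<c-\|v\|_\infty$. Moreover, for each $x$ there is an integer $t$ such that $x+tv$ has a coordinate below $c$. So $\Delta_vh\equiv0$ would give $h(x)=h(x+tv)=0$ for each $x$.

Now suppose that $f=\sum_{j=1}^q\beta_jg_j$, where $\Delta_{v_j}g_j$ is constant and $v_j\neq0$. The operator $\Delta_{v_1}\cdots\Delta_{v_q}$ sends each $g_j$ to a constant, since $\Delta_{v_j}$ may be applied first. Hence $\Delta_{v_1}\cdots\Delta_{v_q}f$ is both constant and one-sided, a contradiction.
\end{proof}

\section{The subspaces arising from sparse neurons}\label{sec:neurons}

To apply Lemma~\ref{lem:orthant} to a network, we count linear equations layer by layer.

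\begin{lemma}\label{lem:neurons}
Every neuron of layer $k$ is linear along a subspace of codimension at most $m_k$.
\end{lemma}
\begin{proof}
The coordinates are linear along $\R^n$. Let $k\geq1$ and let $g$ be as in \eqref{eq:neuron}. By induction, each of the at most $d_k$ neurons read by $g$ is linear along a subspace of codimension at most $m_{k-1}$. The intersection $U$ of these subspaces has codimension at most $d_km_{k-1}$, and every $p_i$ is linear along $U$, say with linear map $\lambda_i$. The subspace
\begin{equation*}
V\coloneqq\{v\in U:\lambda_1(v)=\ldots=\lambda_{r_k}(v)\}
\end{equation*}
is cut out by $r_k-1$ further equations, so its codimension is at most $m_k$. For $v\in V$,
\begin{equation*}
g(x+v)=\max_{i\in[r_k]}\{p_i(x)+\lambda_i(v)\}=g(x)+\lambda_1(v).\qedhere
\end{equation*}
\end{proof}

\section{Consequences for width and depth}\label{sec:consequences}

It remains to compute a function supported in the orthant with two hidden layers. We take
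\begin{equation*}
\varphi_n(x)\coloneqq\max\Big\{0,\;x_1-\sum_{i=2}^n\max\{0,x_1-x_i\}\Big\}.
\end{equation*}

\begin{theorem}[{Cf.\ \citealp[Theorem~18]{GH}}]\label{thm:main}
For every $n\in\N$, we have $\varphi_n\in\net{2,\two}\setminus\MAX_n(n)$, and hidden layers of widths $n$ and $1$ suffice. For all $\ell,\dvec,\rvec$ with $n\geq m_\ell+1$,
\begin{equation*}
\varphi_n\notin\net{\ell,\dvec,\rvec}.
\end{equation*}
If, in addition, at least two layers have rank at least two, then $\net{\ell,\dvec,\rvec}\subsetneq\net{\ell,\rvec}$.
\end{theorem}
\begin{proof}
The second argument of the outer maximum is at most $x_1$, and it is at most $x_1-(x_1-x_i)=x_i$ for each $i\geq2$. So $\varphi_n$ vanishes outside $[0,\infty)^n$, while $\varphi_n(1,\ldots,1)=1$. If $n\geq m_\ell+1$, every neuron of layer $\ell$ is linear along a nonzero subspace by Lemma~\ref{lem:neurons}. Lemma~\ref{lem:orthant} gives $\varphi_n\notin\net{\ell,\dvec,\rvec}$. The case $\ell=1$ and $r_1=n$, where $m_1=n-1$, reads $\varphi_n\notin\MAX_n(n)$.

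Without indegree bounds, one layer of rank at least two computes $x_1$ and the $n-1$ inner maxima, and a single neuron in a later such layer computes $\varphi_n$. All other layers copy their inputs. This proves the remaining claims.
\end{proof}

This completes the proof of the separation theorem. The condition on the ranks in its last sentence does not appear in \citet{GH}, but some condition is needed: for $\rvec=(1,\ldots,1)$, both classes consist of the linear functions. We settle all remaining rank vectors at the end of this section.

For the characterization of $\net{\ell,\two,\two}$, we need the reduction of \citet{WS}. The proof below follows \citet[Section~2]{KMPS}.

\begin{lemma}[\citealp{WS}]\label{lem:WS}
Every function computed by a maxout network on $\R^m$ lies in $\MAX_m(m+1)$.
\end{lemma}
\begin{proof}
Maxima of finitely many linear forms are closed under sums and nonnegative multiples. Their differences $P-Q$ thus form a vector space. It contains all neurons, because
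\begin{equation*}
\max\{P-Q,P'-Q'\}=\max\{P+Q',P'+Q\}-(Q+Q').
\end{equation*}
By induction, it suffices to write a maximum of $s\geq m+2$ linear forms $a_1,\ldots,a_s$ as a linear combination of shorter maxima. Choose $c\in\R^s\setminus\{0\}$ with $\sum_ic_ia_i=0$ and $\sum_ic_i=0$. The sets $I\coloneqq\{i:c_i>0\}$ and $J\coloneqq[s]\setminus I$ are nonempty, and a convex combination of the forms indexed by $I$ equals one of the forms indexed by $J$. So, for each $x$, some $i\in I$ satisfies $a_i(x)\leq\max_{j\in J}a_j(x)$. Pairing the subsets of $I$ that differ only in this $i$ yields
\begin{equation*}
\sum_{S\subseteq I}(-1)^{|S|}\max_{j\in S\cup J}a_j(x)=0.
\end{equation*}
The maximum for $S=I$ is the given one, and all others are shorter.
\end{proof}

\begin{theorem}[{\citealp[Theorems~16 and~19]{GH}}]\label{thm:char}
For all $n,\ell,\dvec,\rvec$,
\begin{equation*}
\net{\ell,\dvec,\rvec}\subseteq\MAX_n(m_\ell+1)\qquad\text{and}\qquad\net{\ell,\two,\two}=\MAX_n(2^\ell).
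\end{equation*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:neurons}, a neuron $g$ of layer $\ell$ is linear along a subspace $V$ of codimension $m\leq m_\ell$. As in \citet{KPS}, we restrict to a complement of $V$. In linear coordinates $(y,z)\in\R^m\times\R^{n-m}$ with $V=\{y=0\}$,
\begin{equation}\label{eq:split}
g(y,z)=g(y,0)+\lambda(z).
\end{equation}
The first summand is zero if $m=0$, and otherwise lies in $\MAX_m(m+1)$ by Lemma~\ref{lem:WS}. The second is linear. Hence $g\in\MAX_n(m_\ell+1)$, which proves the inclusion.

For $\dvec=\rvec=\two$, we have $m_\ell+1=2^\ell$. Conversely, a binary tree with $\ell$ layers of neurons computes the maximum of any $2^\ell$ linear forms.
\end{proof}

\begin{corollary}\label{cor:hierarchy}
For $k\in[n]$, we have $\MAX_n(k)\subsetneq\MAX_n(k+1)$. Consequently,
\begin{equation*}
\net{0,\two,\two}\subsetneq\ldots\subsetneq\net{\lceil\log_2(n+1)\rceil,\two,\two}=\MAX_n(n+1).
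\end{equation*}
\end{corollary}
\begin{proof}
The function $x\mapsto\varphi_k(x_1,\ldots,x_k)$ lies in $\MAX_n(k+1)$ by Lemma~\ref{lem:WS}. If it were in $\MAX_n(k)$, setting the other coordinates to zero would give $\varphi_k\in\MAX_k(k)$, contrary to Theorem~\ref{thm:main}. The chain now follows from Theorem~\ref{thm:char}, since $2^{\ell-1}\leq n$ for $1\leq\ell\leq\lceil\log_2(n+1)\rceil$. Its last member contains $\MAX_n(n+1)$, and equals it by Lemma~\ref{lem:WS}.
\end{proof}

By \citet{WS}, the space $\MAX_n(n+1)$ at the top of this chain consists of all positively homogeneous continuous piecewise linear functions on $\R^n$.

Finally, we return to the rank vectors left out of the last sentence of Theorem~\ref{thm:main}. Let $n\geq m_\ell+1$, and suppose that all ranks except possibly $r_k$ equal one. Then $\net{\ell,\rvec}=\MAX_n(r_k)$, and for $k=1$ the sparse class is the same. For $k\geq2$, the sparse class is $\MAX_n(s)$ with $s\coloneqq\min\{r_k,d_k+1\}$. Indeed, a neuron of layer $k$ is a maximum of $r_k$ linear combinations of $d_k$ linear forms, so it lies in $\MAX_n(s)$ by Lemma~\ref{lem:WS}, and the later layers are linear. Conversely,
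\begin{equation*}
\max\{a_1,\ldots,a_s\}=a_s+\max\{a_1-a_s,\ldots,a_{s-1}-a_s,0\}
\end{equation*}
is a sum of two such neurons. As $n\geq m_\ell+1\geq r_k$, Corollary~\ref{cor:hierarchy} shows that the inclusion $\net{\ell,\dvec,\rvec}\subseteq\net{\ell,\rvec}$ is strict exactly when $k\geq2$ and $r_k>d_k+1$. The strict inclusion stated by \citet{GH} is thus proved in every case in which it holds.

\section*{Discussion}

The separation of sparse from fully connected networks rests only on how neurons respond to translations. Lemma~\ref{lem:orthant} assumes neither continuity nor piecewise linearity, and Lemma~\ref{lem:neurons} is unaffected by adding constants to the $p_i$. So $\varphi_n$ remains out of reach if sparse networks are given biases.

Lemma~\ref{lem:orthant} also provides convex separating functions, like those in earlier work. Adding the functions $\max\{0,x_1-x_i\}$, which are linear along $\R(1,\ldots,1)$, turns $\varphi_n$ into the convex function $\max\{x_1,\sum_{i\geq2}\max\{0,x_1-x_i\}\}$, for which Theorem~\ref{thm:main} therefore holds as well. Similarly, $\min_i\max\{0,x_i\}$ is supported in the orthant, and by inclusion and exclusion it differs from $\pm\max\{0,x_1,\ldots,x_n\}$ by an element of $\MAX_n(n)$. This recovers the result $\max\{0,x_1,\ldots,x_n\}\notin\MAX_n(n)$ of \citet{KMPS}.

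The dimension bound for virtual polytopes can be read off from \eqref{eq:split}. Writing $g(y,0)=P(y)-Q(y)$ expresses $g$ as a difference of two maxima whose Newton polytopes lie in translates of one $m$-dimensional subspace. We have not revisited the attainment of this bound or the resulting hierarchy for single neurons \citep[Theorems~12 and~13]{GH}, as neither main result depends on them.

\end{document}
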